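\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\numberwithin{equation}{section}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\by}{\boldsymbol y}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\begin{document}
\title{A rule of signs and exact ordering criteria for $k$-out-of-$n$ systems with proportional odds components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two $k$-out-of-$n$ systems whose independent components follow the proportional odds model with a common baseline. Their survival functions, hazard rates and reversed hazard rates cross, and their likelihood ratio changes direction, at most as often as the difference of the ordered parameter vectors changes sign. When this difference avoids the sign pattern $(+,-,+)$, each of the usual stochastic, hazard rate, reversed hazard rate and likelihood ratio orders is therefore equivalent to two explicit inequalities. Both the crossing bound and the restriction on the pattern are sharp. We apply the method to homogeneous systems, to majorization, and to the relative ageing of series and parallel systems.
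\end{abstract}

\section{Introduction}
The $k$th smallest of $n$ component lifetimes, denoted by $X_{k:n}$, is the lifetime of an $(n-k+1)$-out-of-$n$ system. The cases $k=1$ and $k=n$ give the series and the parallel system. The effect of heterogeneity on $X_{k:n}$ has been studied at least since \cite{pp}; see \cite{bz} for a review. Conditions that are both necessary and sufficient are known mainly when one of the two samples is homogeneous. For exponential samples they were found by \cite{bp} for the usual stochastic order, by \cite{yu1} for the hazard rate order, and by \cite{zlb} for the likelihood ratio order with $k=2$.

In the proportional odds (PO) model of \cite{ben}, which is also the family of \cite{mo}, a component with parameter $\lambda>0$ has survival function
\begin{equation}\label{po}
\frac{\lambda\bar F(x)}{1-(1-\lambda)\bar F(x)},
\end{equation}
where $\bar F=1-F$ is a baseline survival function. \cite{khn} considered two samples $X$ and $Y$ of independent PO components with parameter vectors $\bl$ and $\bmu$. They proved that $X_{1:n}\le_{st}Y_{1:n}$ if $\bl$ is $p$-larger than $\bmu$, and that $X_{1:n}\le_{hr}Y_{1:n}$ and $X_{n:n}\le_{rhr}Y_{n:n}$ if $\bl$ weakly supermajorizes $\bmu$. Their results on the likelihood ratio and relative ageing orders require a multiple-outlier model or a homogeneous second sample, and they left general $k$ open. \cite{pkp} extended the series and parallel comparisons to Archimedean copulas. \cite{aho} gave sufficient conditions for the usual stochastic order between $k$-out-of-$n$ systems in a class of dependent models that includes the PO model.

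We keep the independence assumption and treat every $k$, every pair of parameter vectors and all four orders. Let $\bd$ be the increasing arrangement of $\bmu$ minus that of $\bl$. Our main result, Theorem \ref{main}, is an analogue of Descartes' rule of signs. Every alternation of signs in the difference of the survival functions, hazard rates or reversed hazard rates (suitably oriented), or in the slope of the likelihood ratio, must already occur in $\bd$. Theorem \ref{exact} deduces necessary and sufficient conditions for each order whenever $\bd$ avoids the pattern $(+,-,+)$, and shows that these conditions are insufficient for every other sign vector. The criteria cover pairs to which none of the above majorization hypotheses applies.

The method also strengthens the theorems of \cite{khn} under their own hypotheses. For series systems of any size, the $p$-larger order gives the reversed hazard rate order, and weak supermajorization gives the likelihood ratio order (Corollary \ref{ser}).

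The closest precedent for Theorem \ref{main} that we know of is due to \cite{yu2}. It is a unique crossing theorem for the distribution functions of weighted sums of gamma variables whose ordered weights cross once. Reading off a criterion at an end of the support, once the crossings are controlled, is also the approach of \cite{yu1}. Our tools are total positivity \citep{kar} and a theorem of \cite{gn}.

Throughout, increasing and decreasing are meant in the weak sense, and $n\ge2$. Results of \cite{khn} are numbered as in the arXiv version.

\section{Definitions and preliminaries}
For $\bz\in(0,\infty)^n$, let $z_{(1)}\le\dots\le z_{(n)}$ be its ordered coordinates. We write $1/\bz$ for the vector of reciprocals, $\bz^{(i)}$ for $\bz$ with $z_i$ deleted, and $\one=(1,\dots,1)$. The symbol $\partial_i$ denotes differentiation in the $i$th coordinate of a parameter vector. Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$ and $e_{n+1}=0$, and put
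\[
T_j(\bz)=e_1(\bz)-\frac{e_{j+1}(\bz)}{e_j(\bz)},\qquad 1\le j\le n.
\]
Since $e_j(\bz)=e_j(\bz^{(i)})+z_ie_{j-1}(\bz^{(i)})$, we have
\begin{equation}\label{dT}
\partial_ie_j(\bz)=e_{j-1}(\bz^{(i)})>0,\qquad
\partial_iT_j(\bz)=\frac{e_{j-1}(\bz^{(i)})}{e_j(\bz)}\left(z_i+\frac{e_{j+1}(\bz)}{e_j(\bz)}\right)>0.
\end{equation}

\begin{definition}
A pattern is a finite nonempty sequence of alternating signs. A vector, or a function on $(0,\infty)$, contains a pattern if it takes nonzero values with those signs along some increasing sequence of indices or points. Otherwise it avoids the pattern. If it is not identically zero, its number of sign changes is the length of the longest pattern it contains, minus one.
\end{definition}

\begin{definition}
A vector $\boldsymbol a\in\mathbb R^n$ weakly supermajorizes $\boldsymbol b$, written $\boldsymbol a\stackrel{w}{\succeq}\boldsymbol b$, if $\sum_{i\le j}a_{(i)}\le\sum_{i\le j}b_{(i)}$ for $j=1,\dots,n$. For positive vectors and $\alpha>0$, we write $\bl\succeq_\alpha\bmu$ if $(\lambda_i^\alpha)\stackrel{w}{\succeq}(\mu_i^\alpha)$. We write $\bl\succeq_0\bmu$ if $(\ln\lambda_i)\stackrel{w}{\succeq}(\ln\mu_i)$. Thus $\succeq_1$ is $\stackrel{w}{\succeq}$, and $\succeq_0$ is the $p$-larger order $\stackrel{p}{\succeq}$.
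\end{definition}

\begin{definition}
Let $U$ and $V$ have positive densities $f_U,f_V$ on $(0,\infty)$, survival functions $\bar F_U,\bar F_V$, hazard rates $r_U,r_V$ and reversed hazard rates $\tilde r_U,\tilde r_V$.
\begin{enumerate}
\item[(i)] We write $U\le_{st}V$ if $\bar F_U\le\bar F_V$, $U\le_{hr}V$ if $r_U\ge r_V$, $U\le_{rhr}V$ if $\tilde r_U\le\tilde r_V$, and $U\le_{lr}V$ if $f_V/f_U$ is increasing \citep{ss}.
\item[(ii)] The relative ageing orders are defined as in \cite{khn}: $U\gtrsim_{hr}V$ if $r_U/r_V$ is decreasing, and $U\gtrsim_{rhr}V$ if $\tilde r_U/\tilde r_V$ is increasing.
\end{enumerate}
\end{definition}

For smooth functions on $(0,\infty)$, let $W(f_1,\dots,f_p)=\det[f_i^{(j-1)}]$ be their Wronskian. We use the standard identities
\[
W(\phi f_1,\dots,\phi f_p)=\phi^pW(f_1,\dots,f_p),\qquad W(1,f_1,\dots,f_p)=W(f_1',\dots,f_p').
\]
For $\phi$ without zeros they give
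\begin{equation}\label{W1}
W\big((f_1/\phi)',\dots,(f_p/\phi)'\big)=\frac{W(\phi,f_1,\dots,f_p)}{\phi^{p+1}}.
\end{equation}
Also, by Vandermonde's formula,
\begin{equation}\label{W2}
W(u^{a_1},\dots,u^{a_p})=u^{\sum_i a_i-p(p-1)/2}\prod_{i<j}(a_j-a_i).
\end{equation}
The following four lemmas are classical.

\begin{lem}\label{wr}{\normalfont\citep{kar}}
If $W(f_1,\dots,f_j)>0$ on $(0,\infty)$ for $j=1,\dots,p$, then $\det[f_i(u_j)]>0$ whenever $0<u_1<\dots<u_p$.
\end{lem}
Indeed, the determinant is $\prod_jf_1(u_j)$ times the integral of $\det[(f_{i+1}/f_1)'(t_j)]_{i,j<p}$ over $\prod_{j<p}(u_j,u_{j+1})$. The lemma follows by induction from (\ref{W1}).

\begin{lem}\label{GN}{\normalfont\citep[Theorem 3]{gn}}
Let $G$ be a continuously differentiable map from a neighbourhood of a closed box $\Omega\subset\mathbb R^p$ to $\mathbb R^p$. Suppose that all principal minors of its Jacobian matrix are positive on $\Omega$. If $\boldsymbol a,\boldsymbol b\in\Omega$ satisfy $\boldsymbol a\le\boldsymbol b$ and $G(\boldsymbol b)\le G(\boldsymbol a)$ coordinatewise, then $\boldsymbol a=\boldsymbol b$.
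\end{lem}

\begin{lem}\label{cau}{\normalfont\citep{kar}}
For $0<z_1<\dots<z_p$ and $0<u_1<\dots<u_p$, Cauchy's formula gives
\[
\det\left[\frac1{z_i+u_j}\right]=\frac{\prod_{i<j}(z_j-z_i)(u_j-u_i)}{\prod_{i,j}(z_i+u_j)}>0.
\]
Hence, by the variation diminishing property, every pattern contained in $u\mapsto\sum_ib_i/(u+z_i)$ is contained in $(b_1,\dots,b_p)$.
\end{lem}

\begin{lem}\label{schur}{\normalfont\citep[3.A.4 and 3.A.8]{moa}}
Let $I$ be $(0,\infty)$ or $\mathbb R$, and let $\varphi$ be symmetric, increasing and continuously differentiable on $I^n$. The implication $\boldsymbol a\stackrel{w}{\succeq}\boldsymbol b\Rightarrow\varphi(\boldsymbol a)\le\varphi(\boldsymbol b)$ holds on $I^n$ if and only if $\partial_j\varphi(\bz)\le\partial_i\varphi(\bz)$ whenever $z_i<z_j$.
\end{lem}

\section{$k$-out-of-$n$ systems with PO component lifetimes}
Let $F$ be a lifetime distribution with a positive continuous density on $(0,\infty)$. We write $X\sim PO(\bar F,\bl)$ if $X_1,\dots,X_n$ are independent and $X_i$ has survival function (\ref{po}) with parameter $\lambda_i$. From now on $X\sim PO(\bar F,\bl)$, $Y\sim PO(\bar F,\bmu)$, $1\le k\le n$, and
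\[
m=n-k+1,\qquad \bd=(\mu_{(1)}-\lambda_{(1)},\dots,\mu_{(n)}-\lambda_{(n)}).
\]
The symbol $\bullet$ stands for any one of $st$, $hr$, $rhr$, $lr$. Define
\begin{align*}
D_{st}&=\bar F_{Y_{k:n}}-\bar F_{X_{k:n}},& D_{hr}&=r_{X_{k:n}}-r_{Y_{k:n}},\\
D_{rhr}&=\tilde r_{Y_{k:n}}-\tilde r_{X_{k:n}},& D_{lr}&=\frac{d}{dx}\ln\frac{f_{Y_{k:n}}}{f_{X_{k:n}}}.
\end{align*}
Then $X_{k:n}\le_\bullet Y_{k:n}$ means that $D_\bullet\ge0$ on $(0,\infty)$.

We measure time by $u=F(x)/\bar F(x)$, which runs from $0$ to $\infty$ and has a positive derivative in $x$. Primes denote derivatives in $u$. Component $i$ survives with probability $\lambda_i/(u+\lambda_i)$. Put
\[
A(u)=\sum_{j=0}^{k-1}e_{n-j}(\bl)u^j,\qquad B(u)=\sum_{j=k}^{n}e_{n-j}(\bl)u^j,\qquad P=A+B=\prod_{i=1}^n(u+\lambda_i).
\]
Exactly $j$ components have failed with probability $e_{n-j}(\bl)u^j/P$, so the survival function of $X_{k:n}$ is $S=A/P$. The derivative $\partial_iS$ equals $u/(u+\lambda_i)^2$ times the probability that exactly $k-1$ of the other components have failed. Therefore
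\begin{equation}\label{dS}
\partial_iS=\frac{\gamma_iy_i}{P},\qquad\text{where}\quad \gamma_i=e_{m-1}(\bl^{(i)}),\quad y_i(u)=\frac{u^k}{u+\lambda_i}.
\end{equation}
Since $S$ is homogeneous of degree zero in $(\bl,u)$, the density $g=-S'$ satisfies $ug=\sum_i\lambda_i\partial_iS>0$. Finally, define
\[
H_{st}=S,\qquad H_{hr}=(\ln S)',\qquad H_{rhr}=(\ln(1-S))',\qquad H_{lr}=(\ln g)'.
\]
These are smooth functions of $(\bl,u)$, symmetric in $\bl$. The function $D_\bullet(x)$ has the same sign as
\[
\Delta(u)=H_\bullet(\bmu,u)-H_\bullet(\bl,u).
\]

All four orders will be controlled by the following lemma.

\begin{lem}\label{four}
Let $1\le p\le n$ and $\lambda_1<\dots<\lambda_p$, the other coordinates of $\bl$ being arbitrary positive numbers. Write $\by=(y_1,\dots,y_p)$. Then $W(\by)$, $W(A,\by)$, $W(\by,B)$ and $W(A,\by,B)$ are positive on $(0,\infty)$.
\end{lem}
\pf Let $Q(u)=\prod_{i\le p}(u+\lambda_i)$, and define the $p\times p$ matrix $C=(c_{ij})$ by
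\[
\frac{Q(u)}{u+\lambda_i}=\sum_{j=1}^pc_{ij}u^{j-1}.
\]
Evaluate these identities at $p$ distinct positive points and take determinants. The formulas of Cauchy and Vandermonde give $\det C=\prod_{i<j\le p}(\lambda_j-\lambda_i)>0$. Note that $Qy_i=\sum_jc_{ij}u^{k+j-1}$.

Let $A_0$ be the sum of the terms of $QA$ of degree less than $k$, and $B_0$ the sum of the terms of $QB$ of degree at least $k+p$. Both have nonnegative coefficients. Neither is zero, because $Q(0)A(0)>0$ and $\deg QB=n+p\ge k+p$. Now $\deg QA=k+p-1$, and $u^k$ divides $QB$. Hence $QA-A_0$ and $QB-B_0$ lie in the span of $u^k,\dots,u^{k+p-1}$, and
\[
Q^{p+2}\,W(A,\by,B)=\det C\cdot W(A_0,u^k,\dots,u^{k+p-1},B_0).
\]
Expand $A_0$ and $B_0$ into monomials. The right side becomes a nonempty sum of positive multiples of Wronskians of monomials with strictly increasing exponents. It is positive by (\ref{W2}). The same computation, with $A$ or $B$ or both omitted, gives the other three assertions.\epf

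We deduce that the parameter gradient of each $H_\bullet$ is totally positive.

\begin{lem}\label{tp}
If $\lambda_{i_1}<\dots<\lambda_{i_p}$ and $0<u_1<\dots<u_p$, then
\[
\det\big[\partial_{i_a}H_\bullet(\bl,u_b)\big]_{a,b=1}^p>0.
\]
\end{lem}
\pf By symmetry we may take $i_a=a$. Put $K_i=\partial_iH_\bullet/\gamma_i$, and recall that $\gamma_i>0$ does not depend on $u$. By (\ref{dS}), for $\bullet=st,hr,rhr,lr$ respectively, $K_i$ equals
\[
\frac{y_i}{P},\qquad\Big(\frac{y_i}{A}\Big)',\qquad-\Big(\frac{y_i}{B}\Big)',\qquad\left(\frac{(y_i/P)'}{S'}\right)'.
\]
In the first three cases, $W(K_1,\dots,K_p)$ is therefore
\[
\frac{W(\by)}{P^p},\qquad\frac{W(A,\by)}{A^{p+1}},\qquad\frac{(-1)^pW(B,\by)}{B^{p+1}}=\frac{W(\by,B)}{B^{p+1}},
\]
where we used (\ref{W1}). In the fourth case, (\ref{W1}), $P=A+B$ and $S'=-g$ give
\[
W(K_1,\dots,K_p)=\frac{W(1,S,\by/P)}{(S')^{p+1}}
=\frac{W(B,A,\by)}{P^{p+2}(-g)^{p+1}}=\frac{W(A,\by,B)}{P^{p+2}g^{p+1}}.
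\]
All four expressions are positive by Lemma \ref{four}, and the same is true with any $j\le p$ in place of $p$. Lemma \ref{wr} completes the proof.\epf

Lemma \ref{tp} concerns infinitesimal changes of the parameters. The next theorem passes to arbitrary $\bl$ and $\bmu$.

\begin{thm}\label{main}
Let $X\sim PO(\bar F,\bl)$, $Y\sim PO(\bar F,\bmu)$, $1\le k\le n$ and $\bullet\in\{st,hr,rhr,lr\}$.
\begin{enumerate}
\item[(i)] Every pattern contained in $D_\bullet$ is contained in $\bd$. In particular, $D_\bullet$ has no more sign changes than $\bd$.
\item[(ii)] For every nonzero sign vector $\sigma\in\{-,0,+\}^n$ there are $\bl$ and $\bmu$, each with distinct coordinates, such that $\bd$ has sign vector $\sigma$ and $D_\bullet$ contains every pattern contained in $\bd$.
\end{enumerate}
\end{thm}
\pf (i) Arrange $\bl$ and $\bmu$ increasingly. If $\bd=\boldsymbol 0$, then $\Delta\equiv0$. Otherwise split the indices $i$ with $d_i\ne0$ into successive maximal runs $I_1,\dots,I_p$ on which $d_i$ has constant sign. Let $\epsilon_1,\dots,\epsilon_p\in\{-1,1\}$ be these signs, which alternate. A pattern that $\bd$ avoids either is longer than $p$ or equals $(-\epsilon_1,\dots,-\epsilon_p)$. In both cases it has the latter as a subsequence. So it is enough to derive a contradiction from
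\begin{equation}\label{bad}
\epsilon_j\Delta(u_j)<0\quad(1\le j\le p),\qquad u_1<\dots<u_p.
\end{equation}

We move each run separately. For $\boldsymbol t\in[0,1]^p$, define $\bz(\boldsymbol t)$ by $z_i=\lambda_i+t_ld_i$ for $i\in I_l$, and $z_i=\lambda_i$ if $d_i=0$. Then $\bz(\boldsymbol 0)=\bl$ and $\bz(\one)=\bmu$. Let $\boldsymbol t\in(0,1)^p$, $i\in I_l$ and $i'\in I_{l+1}$. Then
\[
z_i<\mu_i\le\mu_{i'}<z_{i'}\quad\text{if }\epsilon_l=1,\qquad
z_i<\lambda_i\le\lambda_{i'}<z_{i'}\quad\text{if }\epsilon_l=-1.
\]
Thus, throughout the open cube, each coordinate in a run is strictly smaller than each coordinate in any later run.

Let $G_j(\boldsymbol t)=\epsilon_jH_\bullet(\bz(\boldsymbol t),u_j)$ for $1\le j\le p$. Then
\[
\frac{\partial G_j}{\partial t_l}=\epsilon_j\epsilon_l\sum_{i\in I_l}|d_i|\,\partial_iH_\bullet(\bz(\boldsymbol t),u_j).
\]
In the principal minor indexed by a nonempty set $J\subseteq\{1,\dots,p\}$, the row and column signs cancel. By multilinearity this minor equals
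\[
\sum_{(i_l)\in\prod_{l\in J}I_l}\ \Big(\prod_{l\in J}|d_{i_l}|\Big)\det\big[\partial_{i_l}H_\bullet(\bz(\boldsymbol t),u_j)\big]_{j,l\in J},
\]
which is positive on $(0,1)^p$ by Lemma \ref{tp}. On the other hand, (\ref{bad}) says that $G_j(\one)<G_j(\boldsymbol 0)$ for all $j$. By continuity, for some $\delta\in(0,1/2)$ we have $G_j((1-\delta)\one)<G_j(\delta\one)$ for all $j$. This contradicts Lemma \ref{GN} on $[\delta,1-\delta]^p$.

(ii) Let the runs of $\sigma$ have signs $\epsilon_1,\dots,\epsilon_p$, and choose an index $i_a$ in the $a$th run. Fix $\lambda_1<\dots<\lambda_n$ and $u_1<\dots<u_p$, and solve
\[
\sum_{a=1}^pv_{i_a}\,\partial_{i_a}H_\bullet(\bl,u_b)=\epsilon_b,\qquad1\le b\le p.
\]
All minors of the coefficient matrix are positive by Lemma \ref{tp}. So the $(a,b)$ entry of its inverse has sign $(-1)^{a+b}$, and $v_{i_a}$ has sign $\epsilon_a$. Give each remaining $v_i$ the sign $\sigma_i$, with $|v_i|$ so small that $\sum_iv_i\partial_iH_\bullet(\bl,u_b)$ still has sign $\epsilon_b$ for each $b$. For small $\delta>0$, the vector $\bmu=\bl+\delta\boldsymbol v$ is positive and strictly increasing, and $\Delta(u_b)$ has sign $\epsilon_b$ for each $b$.\epf

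To turn the rule of signs into criteria, we need the sign of $\Delta$ at the two ends of the time axis. From $S=A/P$ we obtain
\begin{align*}
1-S&=e_k(1/\bl)\,u^k\,\big[1-T_k(1/\bl)u+O(u^2)\big],&&u\to0,\\
S&=e_m(\bl)\,u^{-m}\,\big[1-T_m(\bl)u^{-1}+O(u^{-2})\big],&&u\to\infty.
\end{align*}
The brackets are analytic in $(\bl,u)$ near $u=0$ and in $(\bl,1/u)$ near $1/u=0$, respectively, so the expansions may be differentiated in $u$ and in $\bl$. This gives
\begin{align}
H_\bullet(\bl,u)&=a_0(u)-b_0(u)\,[L_\bullet(\bl)+O(u)],&&u\to0,\label{left}\\
H_\bullet(\bl,u)&=a_\infty(u)+b_\infty(u)\,[R_\bullet(\bl)+O(1/u)],&&u\to\infty,\label{right}
\end{align}
where $L_\bullet$, $R_\bullet$ and the other terms are defined by the following table.
\[
\begin{array}{c|cc|cccc}
\bullet&L_\bullet(\bl)&R_\bullet(\bl)&a_0&b_0&a_\infty&b_\infty\\\hline
st&e_k(1/\bl)&e_m(\bl)&1&u^k&0&u^{-m}\\
hr&e_k(1/\bl)&T_m(\bl)&0&ku^{k-1}&-m/u&u^{-2}\\
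rhr&T_k(1/\bl)&e_m(\bl)&k/u&1&0&mu^{-m-1}\\
lr&T_k(1/\bl)&T_m(\bl)&(k-1)/u&(k+1)/k&-(m+1)/u&(m+1)/(mu^2)
\end{array}
\]
The last four columns do not involve $\bl$, and $b_0,b_\infty>0$. By (\ref{dT}), $L_\bullet$ is strictly decreasing and $R_\bullet$ is strictly increasing in each coordinate.

\begin{thm}\label{exact}
In the setting of Theorem \ref{main}, the inequalities
\begin{equation}\label{crit}
L_\bullet(\bl)\ge L_\bullet(\bmu)\qquad\text{and}\qquad R_\bullet(\bl)\le R_\bullet(\bmu)
\end{equation}
are necessary for $X_{k:n}\le_\bullet Y_{k:n}$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $\bd$ avoids $(+,-,+)$, then $X_{k:n}\le_\bullet Y_{k:n}$ if and only if (\ref{crit}) holds.
\item[(ii)] If $\bd$ avoids $(-,+)$, the second inequality alone is necessary and sufficient. If $\bd$ avoids $(+,-)$, the same is true of the first.
\item[(iii)] For every sign vector $\sigma$ containing $(+,-,+)$ there are $\bl$ and $\bmu$ such that $\bd$ has sign vector $\sigma$ and (\ref{crit}) holds, but $X_{k:n}\not\le_\bullet Y_{k:n}$.
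\end{enumerate}
\end{thm}
\pf By (\ref{left}) and (\ref{right}), if $\Delta\ge0$ near $0$ and near $\infty$, then (\ref{crit}) holds. This proves necessity. The same expansions show that $\Delta>0$ near $0$ if the first inequality is strict, and near $\infty$ if the second is strict.

(i), (ii) Arrange $\bl$ and $\bmu$ increasingly. If no $d_i$ is negative, then $\Delta\ge0$ by Theorem \ref{main}(i). Otherwise, for $0<\delta<1$, put
\[
\mu_i^\delta=\max\{\mu_i,\ (1-\delta)\mu_i+\delta\lambda_i\}.
\]
This vector is increasingly arranged, and $\bmu^\delta-\bl$ has the same sign vector as $\bd$. Also $\bmu^\delta\ge\bmu$ and $\bmu^\delta\ne\bmu$. Hence each assumed inequality in (\ref{crit}) becomes strict when $\bmu$ is replaced by $\bmu^\delta$, and the corresponding difference $\Delta^\delta$ is positive near the corresponding end.

Suppose that $\Delta^\delta$ is negative somewhere. It then contains $(+,-,+)$ if both inequalities are assumed, $(-,+)$ if the second is assumed, and $(+,-)$ if the first is assumed. In each case this contradicts Theorem \ref{main}(i). So $\Delta^\delta\ge0$, and letting $\delta\to0$ gives $\Delta\ge0$.

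(iii) Choose $i<j<l$ with $(\sigma_i,\sigma_j,\sigma_l)=(+,-,+)$. Apply Theorem \ref{main}(ii) to the sign vector that has these three entries and zeros elsewhere. We get strictly increasing $\bl,\bmu$ and points $u_1<u_2<u_3$ at which $\Delta$ has signs $+,-,+$. By Theorem \ref{main}(i), $\Delta$ contains no pattern of length four. Thus $\Delta\ge0$ on $(0,u_1)$ and on $(u_3,\infty)$, so (\ref{crit}) holds. A small increase of $\mu_i$ makes both inequalities strict and keeps $\Delta(u_2)<0$. A sufficiently small change of the other $n-3$ coordinates of $\bmu$ then produces the sign vector $\sigma$ and preserves these three strict inequalities.\epf

Part (i) applies to all pairs of two-component systems. It also applies, for every $k$, to all multiple-outlier models with common block sizes and similarly ordered parameters, since $\bd$ then consists of two constant blocks. Counterexample \ref{c1} is an explicit instance of part (iii). Comparison with a homogeneous system is settled in both directions by the next corollary.

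\begin{coro}\label{hom}
Let $X\sim PO(\bar F,\bl)$, $Y\sim PO(\bar F,c\one)$ and $1\le k\le n$. Then
\begin{align*}
X_{k:n}\le_{st}Y_{k:n}&\iff X_{k:n}\le_{rhr}Y_{k:n}\iff \tbinom nm c^m\ge e_m(\bl),\\
X_{k:n}\le_{hr}Y_{k:n}&\iff X_{k:n}\le_{lr}Y_{k:n}\iff c\ge\frac{(m+1)T_m(\bl)}{m(n+1)},\\
Y_{k:n}\le_{st}X_{k:n}&\iff Y_{k:n}\le_{hr}X_{k:n}\iff \tbinom nk c^{-k}\ge e_k(1/\bl),\\
Y_{k:n}\le_{rhr}X_{k:n}&\iff Y_{k:n}\le_{lr}X_{k:n}\iff \frac1c\ge\frac{(k+1)T_k(1/\bl)}{k(n+1)}.
\end{align*}
\end{coro}
\pf The sequence $c-\lambda_{(i)}$ avoids $(-,+)$, and its negative avoids $(+,-)$. Apply Theorem \ref{exact}(ii), using $e_j(c\one)=\binom njc^j$ and $T_j(c\one)=j(n+1)c/(j+1)$.\epf

The arithmetic and geometric mean conditions in Corollaries 3.1, 3.2 and 4.1 and Theorems 3.9 and 4.2 of \cite{khn} are special cases, and are now seen to be sharp.

Under a majorization hypothesis $\bd$ may change sign many times. The case $p=2$ of Lemma \ref{tp} handles this situation and identifies the exact power of the parameters that is needed.

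\begin{thm}\label{maj}
Fix $n\ge2$, $1\le k\le n$ and $\alpha\ge0$. The implication
\[
\bl\succeq_\alpha\bmu\ \Rightarrow\ X_{k:n}\le_\bullet Y_{k:n}
\]
holds for all $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$ if and only if $\alpha$ satisfies the condition below.
\[
\begin{array}{c|cc}
&\bullet=st,\ rhr&\bullet=hr,\ lr\\\hline
k=1&\alpha\ge0&\alpha\ge1\\
2\le k\le n&\alpha\ge1&\alpha\ge2
\end{array}
\]
\end{thm}
\pf By Lemma \ref{tp} with $p=1$, each $\partial_iH_\bullet$ is positive. Apply Lemma \ref{schur} in the variables $\lambda_i^\alpha$, or $\ln\lambda_i$ if $\alpha=0$. The implication holds if and only if
\[
\frac{\partial_jH_\bullet(\bl,u)}{\partial_iH_\bullet(\bl,u)}\le t^{\alpha-1}
\]
for all $\bl$, $u$, $i$, $j$ with $t=\lambda_j/\lambda_i>1$. By Lemma \ref{tp} with $p=2$, the left side increases in $u$. By (\ref{right}), its limit is $\kappa=\partial_jR_\bullet/\partial_iR_\bullet$. So the condition is that $\kappa\le t^{\alpha-1}$ always. With $\rho=e_{m+1}(\bl)/e_m(\bl)$, formula (\ref{dT}) gives
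\[
\kappa=\frac{\gamma_j}{\gamma_i}\quad(\bullet=st,rhr),\qquad
\kappa=\frac{\gamma_j}{\gamma_i}\cdot\frac{\lambda_j+\rho}{\lambda_i+\rho}\quad(\bullet=hr,lr).
\]
If $k=1$, then $\gamma_j/\gamma_i=1/t$ and $\rho=0$. The two values of $\kappa$ are $1/t$ and $1$, which proves the first row.

Let $k\ge2$, so that $m\le n-1$. Since $\gamma_j\le\gamma_i$, the two values are at most $1$ and $t$, which proves sufficiency. For necessity take $\lambda_i=1$ and $\lambda_j=t$. Let $m-1$ other coordinates equal $M$, and let the remaining $n-m-1$ equal $1/M$. As $M\to\infty$, we have $\gamma_j/\gamma_i\to1$ and $\rho\to t/(1+t)$. The two values of $\kappa$ tend to $1$ and to $t(t+2)/(2t+1)>t/2$. Since $t>1$ is arbitrary, we need $\alpha\ge1$ and $\alpha\ge2$, respectively.\epf

The usual stochastic order with $\alpha=1$ goes back, in terms of component odds, to \cite{pp}. The cases $(k,\bullet,\alpha)=(1,st,0)$, $(1,hr,1)$ and $(n,rhr,1)$ are Theorems 3.1, 3.2 and 4.1 of \cite{khn}.

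\section{Series and parallel systems with PO component lifetimes}
The first row of Theorem \ref{maj} strengthens the conclusions of Theorems 3.1 and 3.2 of \cite{khn}. It also removes the multiple-outlier assumption and the ordering restrictions from their Theorem 3.8.

\begin{coro}\label{ser}
Let $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$. Then
\[
\bl\stackrel{p}{\succeq}\bmu\ \Rightarrow\ X_{1:n}\le_{rhr}Y_{1:n},\qquad
\bl\stackrel{w}{\succeq}\bmu\ \Rightarrow\ X_{1:n}\le_{lr}Y_{1:n}.
\]
\end{coro}

The exact criteria are especially simple for $k=1$ and $k=n$, because $T_n=e_1$ and $2T_1(\bz)=\sum z_i+\sum z_i^2/\sum z_i$. We record the likelihood ratio case of Theorem \ref{exact}(i).

\begin{coro}
Let $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$, and let $\bd$ avoid $(+,-,+)$. Then
\begin{align*}
X_{1:n}\le_{lr}Y_{1:n}&\iff \textstyle\sum\lambda_i\le\sum\mu_i\ \text{ and }\ T_1(1/\bl)\ge T_1(1/\bmu),\\
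X_{n:n}\le_{lr}Y_{n:n}&\iff \textstyle\sum1/\lambda_i\ge\sum1/\mu_i\ \text{ and }\ T_1(\bl)\le T_1(\bmu).
\end{align*}
\end{coro}

Relative ageing also has an exact criterion, provided the two parameter vectors are separated in the following sense.

\begin{thm}\label{age}
Let $X\sim PO(\bar F,\bl)$ and $Y\sim PO(\bar F,\bmu)$, and suppose that no $\lambda_i$ lies in the open interval $(\mu_{(1)},\mu_{(n)})$. Then
\[
X_{1:n}\gtrsim_{hr}Y_{1:n}\iff\sum_i\lambda_i\le\sum_i\mu_i,\qquad
X_{n:n}\gtrsim_{rhr}Y_{n:n}\iff\sum_i\frac1{\lambda_i}\le\sum_i\frac1{\mu_i}.
\]
\end{thm}
\pf The ratio $r_{X_{1:n}}/r_{Y_{1:n}}$ equals
\[
\phi(u)=\frac{\sum_i(u+\lambda_i)^{-1}}{\sum_i(u+\mu_i)^{-1}},
\]
which tends to $1$ as $u\to\infty$. If $d_i<0$, then $\lambda_{(i)}>\mu_{(1)}$, so $\lambda_{(i)}\ge\mu_{(n)}$ and $d_j\le0$ for all $j>i$. Thus $\bd$ avoids $(-,+)$. By Theorem \ref{exact}(ii) for the hazard rate order, $\sum\lambda_i\le\sum\mu_i$ is equivalent to $\phi\ge1$. Clearly $\phi\ge1$ if $\phi$ is decreasing.

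Conversely, suppose that $\phi\ge1$ and that $\phi(u_1)<c<\phi(u_2)$ for some $u_1<u_2$ and some $c$. Then $c>1$, so $\phi(u_3)<c$ for some $u_3>u_2$. Hence the function
\[
\sum_i\frac1{u+\lambda_i}-c\sum_i\frac1{u+\mu_i}=\sum_l\frac{b_l}{u+z_l}
\]
contains $(-,+,-)$. Here $z_1<z_2<\cdots$ are the distinct values among the coordinates of $\bl$ and $\bmu$. But $b_l>0$ when $z_l\notin[\mu_{(1)},\mu_{(n)}]$, and $b_l<0$ when $z_l\in(\mu_{(1)},\mu_{(n)})$. So $(b_l)$ avoids $(-,+,-)$, contrary to Lemma \ref{cau}. This proves the first equivalence.

On the $u$ scale, the reversed hazard rate of $X_{n:n}$ is $u^{-2}\sum_i(1/u+1/\lambda_i)^{-1}$. Thus $\tilde r_{X_{n:n}}/\tilde r_{Y_{n:n}}$ is the function $\phi$ for the pair $1/\bl,1/\bmu$, evaluated at $1/u$. This pair also satisfies the hypothesis, so the second equivalence follows from the first.\epf

The hypotheses of each of Theorems 3.3--3.7 of \cite{khn} imply both the separation condition and $\sum\lambda_i\le\sum\mu_i$. These five theorems are therefore special cases of the first equivalence. Their Theorem 4.3 follows from the second after interchanging $X$ and $Y$. Counterexample \ref{c2} shows that separation cannot be dropped.

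\section{Examples and counterexamples}
Everything in this section holds for every baseline allowed in Section 3.

\subsection{Examples}
The first example is outside the reach of the orders $\succeq_\alpha$.

\begin{example}\normalfont
Let $\bl=(3,3,10)$ and $\bmu=(2,9,9)$. Since $\lambda_{(1)}>\mu_{(1)}$, the relation $\bl\succeq_\alpha\bmu$ fails for every $\alpha\ge0$. However, $\bd=(-1,6,-1)$ avoids $(+,-,+)$. After rounding, we have the following values.
\[
\begin{array}{c|cccc}
j&T_j(\bl)&T_j(\bmu)&T_j(1/\bl)&T_j(1/\bmu)\\\hline
1&11.69&14.15&0.535&0.551\\
2&14.70&18.62&0.704&0.672\\
3&16&20&0.767&0.722
\end{array}
\]
Theorem \ref{exact} gives $X_{2:3}\le_{lr}Y_{2:3}$ and $X_{3:3}\le_{lr}Y_{3:3}$. Since $e_1=T_3$, it also gives $X_{1:3}\le_{hr}Y_{1:3}$, whereas $X_{1:3}\not\le_{rhr}Y_{1:3}$.\hfill$\Box$
\end{example}

The second example finds the threshold behind a numerical observation of \cite{khn}.

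\begin{example}\normalfont
Let $\bl=(2,2,6,6,6,6)$ and $\bmu=(3,3,b,b,b,b)$ with $b\ge3$. Then $\bd$ avoids $(-,+)$, so $X_{6:6}\le_{lr}Y_{6:6}$ if and only if $T_1(\bl)\le T_1(\bmu)$. This reduces to $70b^2-300b-513\ge0$, that is,
\[
b\ge\frac{150+\sqrt{58410}}{70}\approx5.595.
\]
The value $b=5.5$, for which their Remark 4.1 reports a non-monotone likelihood ratio, lies just below this threshold.\hfill$\Box$
\end{example}

\subsection{Counterexamples}
We first show explicitly that (\ref{crit}) is not sufficient in the presence of $(+,-,+)$.

\begin{counterexample}\label{c1}\normalfont
Let $\bl=(1,9,9)$ and $\bmu=(2,2,16)$, so that $\bd=(1,-7,7)$. For $k=1$ and the hazard rate order, (\ref{crit}) reads $11/9\ge17/16$ and $19\le20$. Yet at $u=2$ we have $\sum(u+\lambda_i)^{-1}=17/33<5/9=\sum(u+\mu_i)^{-1}$. Hence $X_{1:3}\not\le_{hr}Y_{1:3}$.\hfill$\Box$
\end{counterexample}

Without separation, even majorization does not give relative ageing.

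\begin{counterexample}\label{c2}\normalfont
Let $\bl=(1,4,16)$ and $\bmu=(1,10,10)$. The sums are equal and $\bl\stackrel{w}{\succeq}\bmu$. For the ratio $\phi$ in the proof of Theorem \ref{age}, we have $(\ln\phi)'(0)=17/20-13/16>0$. So $X_{1:3}\gtrsim_{hr}Y_{1:3}$ fails, although $X_{1:3}\le_{lr}Y_{1:3}$ by Corollary \ref{ser}. In particular, the route to the likelihood ratio order through relative ageing, taken by \cite{khn}, does not extend to general parameter vectors.\hfill$\Box$
\end{counterexample}

\section{Conclusion}
For independent PO components with a common baseline, the signs of the ordered parameter differences bound the crossings of two $k$-out-of-$n$ systems in all four classical orders. When these signs avoid $(+,-,+)$, each order is decided by one inequality for early times and one for late times. The same total positivity gives the exact thresholds against homogeneous systems and the best exponents in the majorization conditions.

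When $(+,-,+)$ occurs, we have the crossing bound, the necessary conditions (\ref{crit}) and the sufficient conditions of Theorem \ref{maj}, but no explicit characterization. We have also not treated relative ageing for $1<k<n$, or dependent components.

\end{document}
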